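# The capacity of pure-attention hardmax transformers in sentiment analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcalde, Fantuzzi and Zuazua proved that the tokens of a pure-attention hardmax transformer form clusters determined by *leaders*. They used this to build a sentiment classifier whose layers share a single scalar parameter. We estimate how many labels this classifier can fit in exact arithmetic. Consider $W$ words, reviews of length $n$, dimension $d\ge2$ and depth $K\ge5$, with $n\ge 8K$ and $W\ge dnK\log_2 n$. We show that the VC dimension lies between constant multiples of $WdK\log(n/K)$ and $WdK\log n$. These bounds match for $K\le\sqrt n$, so depth multiplies capacity even in the plane. For $d\ge4$, the lower bound is attained with three fixed leaders and with the label visible in the limiting clusters. Finally, in dimension four and at sufficiently large depth, one frozen encoder and decoder realize every labeling of the bags of words of a given length by tuning the step size alone, provided seven reserved words are added to each review.

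## 1. Introduction

A clustering theorem says that a deep transformer ends in a simple configuration. It is tempting to conclude that the transformer computes a simple function of its input. We show that this conclusion fails in one of the most restricted models for which clustering is understood.

The model is that of Alcalde, Fantuzzi and Zuazua [1, Section 6]. A *review* $X=(\omega_1,\dots,\omega_n)$ is a list of words from a vocabulary $[W]=\{1,\dots,W\}$. An encoder $E:[W]\to\mathbb R^d$ produces tokens $z_i^0=E(\omega_i)$. Given a step size $\alpha>0$, put
$$\rho=1+\alpha,\qquad \lambda=1/\rho,\qquad \gamma=1-\lambda=\alpha\lambda .$$
The tokens evolve by
$$z_i^{t+1}=\lambda z_i^t+\frac{\gamma}{|\mathcal C_i^t|}\sum_{j\in\mathcal C_i^t}z_j^t,\qquad \mathcal C_i^t=\operatorname*{arg\,max}_{j\in[n]}\ \langle z_i^t,z_j^t\rangle . \tag{1.1}$$
We say that token $i$ *attends to* the tokens in $\mathcal C_i^t$ at time $t$. After $K$ layers, a decoder $(w,v)\in\mathbb R^d\times\mathbb R$ forms the logit
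$$f_K(X)=v+\frac1n\sum_{i=1}^n\langle w,z_i^K\rangle . \tag{1.2}$$
The prediction is $+1$ if $f_K(X)>0$ and $-1$ otherwise. Word order plays no role, so we identify reviews with multisets, or *bags of words*.

Token $i$ is a *leader* if $\mathcal C_i^t=\{i\}$ for some $t$. For distinct nonzero initial tokens, [1, Theorem 1.1] shows that each token converges to a leader or to one of finitely many convex combinations of leaders. Along the way, the convex hull shrinks and no norm decreases. The layers have no feed-forward part and no trainable matrix. We ask whether all this structure can be turned into a bound on the complexity of the classifier that improves on general parameter counting.

### 1.1. Our results

Logarithms are in base two, and all parameters are exact real numbers.

#### 1.1.1. Capacity

A set of reviews is *shattered* if each of its labelings by $\pm1$ is predicted for some choice of $E,w,v,\alpha$. The largest size of such a set is the VC dimension, denoted $\mathrm{VC}(W,n,d,K)$.

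**Theorem 1.1.** *Assume*
$$d\ge2,\qquad K\ge5,\qquad n\ge 8K,\qquad W\ge dnK\log n. \tag{1.3}$$
*Then*
$$\frac1{30}\,WdK\log\frac nK\ \le\ \mathrm{VC}(W,n,d,K)\ \le\ 24\,WdK\log n .$$
*The lower bound holds for any prescribed $\alpha>0$ and with a fixed decoder.*

Under (1.3), the capacity therefore has exact order $WdK\log n$ when $K\le\sqrt n$. These conditions cover the sizes used in [1], namely $W=121\,296$, $n=128$, $K=8$ and $2\le d\le16$. The assumption $d\geq2$ is necessary: on the line the capacity is $O(W\log(nK))$, as we show in Remark 2.3.

#### 1.1.2. Interpretation by leaders

In [1], a prediction is explained by naming the leaders and the tokens that gather around them. The following is an ideal instance of such an explanation.

**Definition.** The parameters *display* a labeling $\sigma$ of a set of reviews if there are three words, with embeddings $\ell_0,\ell_+,\ell_-$ and decoder values $0,+1,-1$, such that in every review $X$ of the set:

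1. these words occur once each, are leaders from time $0$, and are the only leaders;
2. every other token converges to $\ell_0$ or to $\ell_{\sigma(X)}$, and at least one converges to the latter.

**Theorem 1.2.** *Assume (1.3) and $d\ge4$, and fix $\alpha>0$. There are a decoder with $\|w\|=1$ and $v=0$, three points $\ell_0,\ell_\pm$, and a set of at least $\frac1{60}WdK\log(n/K)$ reviews with the following property. Every labeling $\sigma$ of the set is displayed, with these three leaders, by an encoder with $\max_\omega\|E(\omega)\|\le2$. Moreover, $\sigma(X)f_{K'}(X)\ge\gamma/4$ for every review $X$ of the set and every depth $K'\ge K$.*

Thus, in this range, a perfect clustering picture, bounded weights and a fixed output margin do not lower the order of our bound. If the depth is unrestricted, even the encoder can be frozen.

**Theorem 1.3.** *Let $d=4$ and $W,n\ge8$, and reserve seven words. Let $\mathcal R$ be the set of all reviews that contain each reserved word exactly once. For every nonempty open interval $J\subset(0,\infty)$ there are an encoder, a decoder and a depth $K_0$ with the following property. For every labeling $\sigma$ of $\mathcal R$, there is $\alpha\in J$ for which $\sigma$ is displayed and is predicted at every depth $K\ge K_0$.*

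The set $\mathcal R$ has $\binom{W+n-15}{n-7}$ elements, and the depth $K_0$ is very large. All three theorems concern what the architecture can represent. They make no claim about the parameters that training finds.

The first two lower bounds store labels in the digits of word embeddings and use the other words of a review to read them. The obstacle is that a token is both key and value in (1.1). A token that passes a test is pushed further in the tested direction, whereas removing a leading digit requires pushing it back. We overcome this in two ways. In the plane, we add an increasing and a decreasing staircase function whose large parts cancel exactly (Proposition 3.4). In higher dimension, we record the outcome of the test in a spare coordinate and use that record to undo the push (Lemma 4.2). For Theorem 1.3, a token crosses a threshold at a speed determined by the review, and its overshoot decides the label.

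### 1.2. Related work

Clustering towards a polytope was established for softmax attention in [8] and for (1.1) in [1]. Alcalde, Geshkovski and Ruiz-Balet [3, Theorem 4.2] showed that, when every vertex of the initial hull is a leader and there are no ties, each token moves straight to the vertex of its convex cell. Our examples exploit vertices that are not leaders. Exact interpolation by hardmax transformers is proved in [2], using feed-forward layers and weights adapted to the data. We know of no earlier determination of the capacity of (1.1)–(1.2).

Our upper bound is a routine use of the sign counting of Goldberg and Jerrum [10], carried out layer by layer as in [4, 5]. Storing labels in digits is the standard method for lower bounds [4, 5], also for networks with shared weights [11]. The closest result is that of Yang, Srebro and Li [14], who obtain nearly matching bounds for hard-attention transformers with trainable layers; see also [7]. They too use attention to read a many-valued digit, but they process it with specially designed value projections. Our contribution is that a capacity of order parameters $\times$ depth $\times\log n$ survives the removal of all such weights, down to dimension two.

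The use of input tokens as a program appears in [9, 12], for transformers whose weights are built for that purpose. The spare coordinate in Lemma 4.2 is analogous to the history tape of reversible computation [6]. The last step in the proof of Theorem 1.3 follows the classical observation that the one-parameter family $x\mapsto\operatorname{sgn}\sin(ax)$ has infinite VC dimension [13].

### 1.3. Outline

Section 2 contains the upper bound and reduces the first two lower bounds to reading digits. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, respectively. Section 6 lists open problems.

## 2. Preliminary observations

### 2.1. Followers of a leader stay with it

We need a small extension of [1, Lemma 5.1(ii)].

**Lemma 2.1.** *If $\mathcal C_i^t=\mathcal C_j^t=\{j\}$, then the same holds at all later times. In particular, $z_i^{t+s}=z_j^t+\lambda^s(z_i^t-z_j^t)$ for $s\geq0$.*

*Proof.* Put $\ell=z_j^t=z_j^{t+1}$. For $k\ne j$, the vector $z_k^t-\ell$ has negative inner product with both $\ell$ and $z_i^t$. The vector $z_k^{t+1}-\ell$ is a nontrivial nonnegative combination of such vectors, and $z_i^{t+1}$ is a convex combination of $\ell$ and $z_i^t$. The inequalities therefore hold at time $t+1$, and we iterate. ∎

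### 2.2. Counting attention patterns

We use the following consequence of Warren's theorem, found in [10]. If $M\ge P$, then $M$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8\mathrm eDM/P)^P$ sign vectors in $\{-,0,+\}^M$.

**Proposition 2.2.** *Let $K\ge2$ and $P=Wd+d+2$. Then*
$$\mathrm{VC}(W,n,d,K)\le 2P(K+1)\log Q,\qquad Q=16\mathrm eK(K+1)n^3 .$$

*Proof.* Suppose $N\ge P$ reviews are shattered, and use $(E,w,v,\gamma)$ as variables. Consider a set of parameters on which all attention sets before time $t$ are fixed, for all $N$ reviews. On this set each $z_i^t$ is a polynomial of degree at most $t+1$.

The attention sets at time $t<K$ are then determined by the signs of the $Nn^3$ polynomials $\langle z_i^t,z_j^t-z_k^t\rangle$, which have degree at most $2K$. At time $K$, the logits have degree at most $K+2\le2K$. Subdividing the parameter space $K+1$ times gives
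$$2^N\le\left(16\mathrm eKNn^3/P\right)^{P(K+1)} .$$
Thus $x=N/(P(K+1))$ satisfies $2^x\le Qx$. Since $x\le2^{x/2}$ for $x\ge4$, we obtain $x\le2\log Q$. ∎

Under (1.3) we have $P\le2Wd$, $K+1\le6K/5$ and $Q\le n^5$. This proves the upper bound in Theorem 1.1.

*Remark 2.3.* For $d=1$, the attention sets are constant from time $2$ on. Indeed, a positive token always attends to the initially largest tokens, and a negative one to the initially smallest. A zero token moves as soon as the mean is nonzero. Until then the mean obeys a fixed affine recursion, so if it vanishes at times $0$ and $1$, it vanishes forever. Four subdivisions therefore suffice in the proof above, and $\mathrm{VC}(W,n,1,K)=O(W\log(nK))$.

### 2.3. Storing labels in digits

Assume (1.3) and set
$$L=\lfloor (K-1)/4\rfloor,\qquad b=\lfloor\log(n/K)\rfloor,\qquad B=2^b .$$
Then $K/8\le L\le K/4$, $b\ge\frac34\log(n/K)$ and $2LB\le n/2$. For $1\le m\le d$, let $\Theta_m\subset(0,1)^m$ be the finite set of vectors with coordinates
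$$\theta_h=\sum_{l=1}^L j_{hl}B^{-l}+\tfrac12B^{-L},\qquad j_{hl}\in\{0,\dots,B-1\}.$$
An *address* is a triple $\pi=(h,l,r)\in[m]\times[L]\times[b]$. Write $\operatorname{bit}_\pi(\theta)\in\{\pm1\}$ for the $r$th binary digit of $j_{hl}$, coded as a sign.

**Lemma 2.4.** *Fix $\alpha$ and a decoder. Suppose there are points $z(\theta)\in\mathbb R^d$ for $\theta\in\Theta_m$, and a list $\mathcal P_\pi$ of fewer than $n$ points for each address, with the following property. The input formed by $\mathcal P_\pi$ and $n-|\mathcal P_\pi|$ copies of $z(\theta)$ has a logit of sign $\operatorname{bit}_\pi(\theta)$. Then varying the encoder shatters a set of at least $\frac9{128}WmK\log(n/K)$ reviews.*

*Proof.* Assign one word to each distinct point occurring in the lists. This uses at most $mLbn\le W/4$ words. For each remaining word $\omega$ and each address $\pi$, form a review from $\mathcal P_\pi$ and copies of $\omega$.

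Given a labeling, choose for each $\omega$ the vector $\theta\in\Theta_m$ whose $mLb$ bits are the labels of its reviews, and set $E(\omega)=z(\theta)$. This shatters at least $\frac34WmLb$ reviews. ∎

## 3. Reading digits in a plane

We verify the hypothesis of Lemma 2.4 with $m=d-1$. Each list $\mathcal P_\pi$ will lie in a plane through the origin.

### 3.1. The dynamics near a unit vector

Give each token a *cost* $a_i\in\mathbb R$ and a *position* $c_i\in\mathbb R^{d-1}$. In the *reduced system*, token $i$ *selects* at time $t$ the token $j$ with the highest score
$$\lambda^t\langle c_i^t,c_j^t\rangle-a_j^t, \tag{3.1}$$
and moves to $(a_i^{t+1},c_i^{t+1})=(a_i^t,c_i^t)+\alpha(a_j^t,c_j^t)$.

**Lemma 3.1.** *Consider finitely many runs of the reduced system. Suppose that, at all times $t<K$, the maximizers in each selection are copies of a single token. Then, for all small $\delta>0$, the points*
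$$z_i^t=\left(1-\delta^2\lambda^ta_i^t,\ \delta\lambda^tc_i^t\right),\qquad 0\le t\le K,$$
*solve (1.1) for each of these runs.*

*Proof.* Since $\gamma=\alpha\lambda$, the updates agree whenever the selections agree. Moreover,
$$\langle z_i^t,z_j^t-(1,0)\rangle=\delta^2\lambda^t\left(\lambda^t\langle c_i^t,c_j^t\rangle-a_j^t+\delta^2\lambda^ta_i^ta_j^t\right).$$
Only finitely many strict inequalities have to be preserved as $\delta\to0$. ∎

### 3.2. Building circuits in stages

Fix a coordinate vector $e=e_h$ of $\mathbb R^{d-1}$ and write $x_j^t=\langle c_j^t,e\rangle$. A *circuit* is a finite list of initial tokens for the reduced system such that:

- One token, the *anchor*, is $(0,0)$. All others have positive costs and positions with nonnegative coordinates.
- The position of one token, the *input*, depends on $\theta\in\Theta_{d-1}$. No other initial value does.
- For every $\theta$, every selection at a time $t<K$ is unique.

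A token is *silent* if no token, itself included, selects it at any time $t<K$ for any $\theta$. Raising the initial cost of a silent token changes no selection and no position. A token is *blind* if its position is independent of $\theta$ at all times $t\leq K$.

**Lemma 3.2.** *Take a circuit, numbers $\varphi_j\ge0$ that vanish except on silent tokens, and finitely many pairs $(\xi_\nu,\eta_\nu)\in(0,\infty)\times\mathbb R$. Suppose that, for all $\nu$, $\theta$ and $t<K$, the quantity*
$$\lambda^t\xi_\nu x_j^t-\varphi_j \tag{3.2}$$
*has a unique maximizer $j=j(\nu,t,\theta)$. For $S$ large, give each token with $\varphi_j>0$ the initial cost $S\varphi_j$. Add, for each $\nu$, a token with position $(S\xi_\nu+\eta_\nu)e$ and a sufficiently large cost.*

*The result is a circuit. The old positions are unchanged, the new tokens are silent, and*
$$c_\nu^t=(S\xi_\nu+\eta_\nu)e+\alpha\sum_{s<t}c^s_{j(\nu,s,\theta)} . \tag{3.3}$$

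*Proof.* For large $S$ we have only raised costs of silent tokens. The old positions are therefore unchanged, and $a_j^t=S\varphi_j+O(1)$.

First allow the new tokens to select only old ones. They then satisfy $c_\nu^t=S\xi_\nu e+O(1)$, so the score (3.1) is $S$ times (3.2), up to $O(1)$. This gives (3.3) for large $S$.

Now fix $S$. The positions are bounded and costs never decrease. If the new costs are large enough, every token scores each new token below the anchor. The new tokens are then silent, and the restriction has no effect. ∎

We call the new tokens a *stage* and $S$ its *scale*. The number $\xi_\nu$ is the *site* of token $\nu$, and $\lambda^t\xi_\nu$ is its *query* at time $t$. The $\varphi_j$ are *prices*, and (3.2) is a *profit*. The scale of the latest stage stays free until the next stage is designed. As it tends to infinity, (3.3) gives $x_\nu^t=S\xi_\nu+O(1)$, while all earlier positions are $O(1)$.

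We choose prices by the following scheme. Divide the latest stage into groups $1,\dots,k$, with sites at or near numbers $\xi_1<\dots<\xi_k$. All earlier tokens form group $0$, with $\xi_0=0$ and price zero. Given *breakpoints* $0<\chi_1<\dots<\chi_k<\chi_{k+1}=\infty$, put
$$\psi_g=\sum_{g'=1}^g\chi_{g'}(\xi_{g'}-\xi_{g'-1}).$$
The difference between $q\xi_g-\psi_g$ and $q\xi_{g-1}-\psi_{g-1}$ is $(q-\chi_g)(\xi_g-\xi_{g-1})$. This gives the following rule.

> **(R)** Suppose $x_j^t/S$ and $\varphi_j/S$ are close enough to $\xi_g$ and $\psi_g$ throughout each group $g$, and a query is close enough to $q$. If $\chi_g<q<\chi_{g+1}$, all maximizers of the profit lie in group $g$. If $q=\chi_g$, they lie in groups $g-1$ and $g$.

The required closeness depends only on $q$, the $\xi_g$ and the $\chi_g$.

We always take $\chi_1=\rho^{-K-2}$, which is below every query we use. All other finite breakpoints will lie in $[\rho^{-3/2},\rho]$. The two *guards* of a new stage are tokens with sites $\rho^{-2}$ and $\rho^{K+1}$. By (R), they always select from group $1$ and group $k$, respectively, so they are blind if each of those groups is a single blind token. Offsets $\eta_\nu$ are zero unless specified.

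### 3.3. Removing one digit

**Definition 3.3.** A function $y=y(\theta)$ is *carried at time $\tau$* if the latest stage consists of three tokens $\mathrm{lo},\mathrm{mid},\mathrm{hi}$ with increasing sites, the outer two are blind, and
$$x_{\rm mid}^\tau=\bar x+\kappa y .$$
Here $\bar x$ is independent of $\theta$, and $\kappa>0$ is independent of $\theta$ and of the scale $S$.

To start, take the anchor and three tokens with positions
$$Se,\qquad 2S\mathbf 1+\theta,\qquad 3Se, \tag{3.4}$$
where $\mathbf 1=(1,\dots,1)$. With large costs, all three select the anchor and do not move. We regard them as a stage with sites $1,2,3$. It carries $\theta_h$ at time $0$.

**Proposition 3.4.** *Suppose $y$ is carried at time $\tau\le K-4$ and takes values in $(0,1)\setminus B^{-1}\mathbb Z$. Let $s_0,\dots,s_{B-1}\in\mathbb R$. After adding $2B+8$ tokens, the function $y+s_{\lfloor By\rfloor}$ is carried at time $\tau+4$.*

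*Proof.* Put $j^*=\lfloor By\rfloor$ and $\mu=\rho^{1/2}$. We apply Lemma 3.2 three times.

*Step 1: adjusting the sites.* Choose $u>0$ with $1-u>\lambda$ and $1+\mu u<\rho$. Add three tokens with sites
$$\rho^\tau(1-u),\qquad \rho^\tau,\qquad \rho^\tau(1+\mu u).$$
Among their queries, only that of the middle token at time $\tau$ equals $1$. Choose $\chi_2<1<\chi_3$ close to $1$, so that $[\chi_2,\chi_3]$ contains no other query, and use the prices $S\psi_g$.

By (R), for large $S$ the new middle token selects $\mathrm{mid}$ at time $\tau$. Every other selection by a new token is a blind token that does not depend on $\theta$. Hence $y$ is carried at time $\tau+1$.

From now on $\mathrm{lo},\mathrm{mid},\mathrm{hi},\bar x,\kappa,S$ refer to this new stage. Define
$$D_-=\bar x-x_{\rm lo}^{\tau+1},\qquad D_+=x_{\rm hi}^{\tau+1}-\bar x .$$
These numbers are independent of $\theta$. As $S\to\infty$, both tend to infinity and $D_+/D_-\to\mu$.

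*Step 2: comparing with thresholds.* Set
$$\varphi_{\rm lo}=S\psi_1,\qquad\varphi_{\rm mid}=\varphi_{\rm lo}+D_-,\qquad\varphi_{\rm hi}=\varphi_{\rm mid}+D_+^2/D_- .$$
As $S\to\infty$, these prices correspond to $\chi_2=1$ and $\chi_3=\mu$. Add two guards and tokens $\mathsf P_j,\mathsf Q_j$ for $0\le j<B$. Their sites are $\rho^{\tau+1}q_j^-$ and $\rho^{\tau+1}q_j^+$, respectively, where
$$q_j^-=1-\frac{\kappa j}{BD_-},\qquad q_j^+=\frac{D_+}{D_-}+\frac{\kappa(j+1)}{BD_-}.$$
Give $\mathsf P_j$ the offset $\alpha\kappa s_j$. Since $q_j^-+q_j^+$ does not depend on $j$, we have, whatever the scale $S'$ of the new stage,
$$x^0_{\mathsf P_j}+x^0_{\mathsf Q_j}=\text{const}+\alpha\kappa s_j . \tag{3.5}$$

As $S\to\infty$, we have $q_j^-\to1$ and $q_j^+\to\mu$. By (R), all $\mathsf P_j$ and $\mathsf Q_j$ select $\mathrm{hi}$ before time $\tau+1$ and $\mathrm{lo}$ after it.

At time $\tau+1$, token $\mathsf P_j$ chooses between $\mathrm{mid}$ and $\mathrm{lo}$. The difference of their profits is
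$$q_j^-(D_-+\kappa y)-D_-=\kappa\left(y-\tfrac jB\right)+o(1).$$
Token $\mathsf Q_j$ chooses between $\mathrm{hi}$ and $\mathrm{mid}$, with difference
$$q_j^+(D_+-\kappa y)-D_+^2/D_-=\mu\kappa\left(\tfrac{j+1}B-y\right)+o(1).$$
The function $y$ takes finitely many values, none in $B^{-1}\mathbb Z$. So for large $S$, token $\mathsf P_j$ selects $\mathrm{mid}$ exactly when $j\le j^*$, and $\mathsf Q_j$ selects $\mathrm{mid}$ exactly when $j<j^*$. For $t\ge\tau+2$ this gives
$$\begin{aligned}x^t_{\mathsf P_j}&=x^0_{\mathsf P_j}+C_t+\alpha(D_-+\kappa y)\,\mathbb 1_{j\le j^*},\\ x^t_{\mathsf Q_j}&=x^0_{\mathsf Q_j}+C'_t-\alpha(D_+-\kappa y)\,\mathbb 1_{j<j^*},\end{aligned}\tag{3.6}$$
with $C_t,C_t'$ independent of $j$ and $\theta$.

*Step 3: adding the two staircases.* Divide the stage of Step 2 into four groups: the lower guard, the $\mathsf P_j$, the $\mathsf Q_j$ and the upper guard. For the middle groups take $\xi_2=\rho^{\tau+1}$ and $\xi_3=\mu\rho^{\tau+1}$. Use the breakpoints
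$$(\chi_2,\chi_3,\chi_4)=(\rho^{-3/2},\rho^{-1/2},\rho^{1/2}).$$
Give the guards the prices $S'\psi_1$ and $S'\psi_4$, and set
$$\varphi_{\mathsf P_j}=S'\psi_2+\lambda(x^0_{\mathsf P_j}-x^0_{\mathsf P_0})-j,\qquad \varphi_{\mathsf Q_j}=S'\psi_3+(x^0_{\mathsf Q_j}-x^0_{\mathsf Q_0})+j .$$
Rule (R) applies if first $S$ and then $S'$ is taken large.

Add two new guards and one token with site $\rho^{\tau+2}$. The latter selects from the $\mathsf Q_j$ at time $\tau+2$, when its query is $1$. It selects from the $\mathsf P_j$ at time $\tau+3$, when its query is $\lambda$. At all other times it selects a guard, independently of $\theta$.

By (3.6), its profits at these two times are, up to terms independent of $j$,
$$-\alpha(D_+-\kappa y)\mathbb 1_{j<j^*}-j\qquad\text{and}\qquad\lambda\alpha(D_-+\kappa y)\mathbb 1_{j\le j^*}+j .$$
For large $D_\pm$, both have the unique maximizer $j^*$. By (3.3), (3.5) and (3.6), the $e$-coordinate of this token at time $\tau+4$ is
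$$\text{const}+\alpha\left(x^{\tau+2}_{\mathsf Q_{j^*}}+x^{\tau+3}_{\mathsf P_{j^*}}\right)=\text{const}+\alpha^2\kappa\,(y+s_{j^*}),$$
with constants independent of $\theta$. The three stages contain $3$, $2B+2$ and $3$ tokens. ∎

### 3.4. Proof of the lower bound in Theorem 1.1

Fix an address $\pi=(h,l,r)$ and start from (3.4). Apply Proposition 3.4 with $s_j=-j/B$ a total of $l-1$ times. After each application, multiply the carried function by $B$, which only changes $\kappa$. The leading digit of the result is $j_{hl}$.

Apply the proposition once more, with $s_j=\pm1$ coding the $r$th binary digit of $j$. We obtain a nowhere vanishing function $y$, carried at time $\tau=4l<K$, with $\operatorname{sgn}y=\operatorname{bit}_\pi(\theta)$.

Next we make this sign visible to the decoder. Put $D_-=\bar x-x^\tau_{\rm lo}$ and $D_+=x^\tau_{\rm hi}-\bar x$, and use the prices
$$\varphi_{\rm lo}=S\psi_1,\qquad\varphi_{\rm mid}=\varphi_{\rm lo}+D_-,\qquad\varphi_{\rm hi}=\varphi_{\rm mid}+\rho^{1/2}D_+ .$$
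Add one token with site $\rho^\tau$. By (R), it selects $\mathrm{hi}$ before time $\tau$ and $\mathrm{lo}$ afterwards. At time $\tau$ it chooses between $\mathrm{mid}$ and $\mathrm{lo}$, whose profits differ by exactly $\kappa y$. Hence
$$\sum_j\langle c_j^K,\mathbf 1\rangle=\Sigma+\tfrac\alpha2D_-\operatorname{sgn}y+O(1).$$
Here $\Sigma$ is independent of $\theta$, and the error is bounded independently of the last two scales. Take $S$ so large that $\frac\alpha2D_-$ exceeds the error. Then take the last scale so large that $\Sigma>0$.

Add a token with position $-\Sigma e$ and a cost large enough to make it silent. It always selects the anchor, since all remaining tokens have nonnegative positions and positive costs. The sum above now has the sign of $y$.

We have used at most $L(2B+8)+6\le n/2+2K+6\le n$ tokens. Fill the remaining places with copies of the anchor.

The initial value of the input token is determined by $\theta$ and the first two scales. Every condition on a scale was a lower bound depending on earlier choices. We may therefore choose the first two scales in common for all addresses, so that the input token does not depend on $\pi$.

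Apply Lemma 3.1 to all addresses and all $\theta$ at once. With $w=(0,\mathbf 1)$ and $v=0$, the logit is
$$\frac{\delta\lambda^K}{n}\sum_j\langle c_j^K,\mathbf 1\rangle,$$
which has sign $\operatorname{bit}_\pi(\theta)$. Lemma 2.4 with $m=d-1\ge d/2$ completes the proof, since $9/256>1/30$. ∎

## 4. Labels displayed by leaders

In Section 3 the decoder reads a very small displacement. We now make the computation decide which leader a token joins.

### 4.1. Two timetables

Write $\mathbb R^d=\mathbb R^2\times\mathbb R^{d-2}$. We call the second component of a token its *memory*, and fix a unit vector $e\in\mathbb R^{d-2}$. Set
$$\ell_0=(1,0;0),\qquad\ell_\pm=(1-\varepsilon^2,\varepsilon^2R;\pm e),\qquad p=(\tfrac12,\tfrac14;0).$$
The token starting at $p$ is the *probe*. We add further tokens near $\ell_0$, called *stations*, all with zero memory.

**Lemma 4.1.** *In each of the following cases, $R$ and the stations can be chosen so that the stated behavior holds at all times $t\le T$, for all small $\varepsilon>0$.*

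*(i) Given $\alpha$ and $T\geq1$, there are stations $s_0,\dots,s_{T-1}$ that attend only to $\ell_0$. At time $t<T$ the probe attends only to $s_t$.*

*(ii) Given a finite set $\mathcal A$ of step sizes and $T_0\geq1$, there are two stations $s,s'$, common to all $\alpha\in\mathcal A$, and times $T=T(\alpha)\ge T_0$. Station $s'$ attends only to $\ell_0$. Station $s$ attends only to $s'$ at time $0$ and only to $\ell_0$ afterwards. At times $t<T$ the probe attends only to $s$.*

*In both cases $\ell_0,\ell_+,\ell_-$ attend only to themselves, and at time $T$ the probe attends exactly to $\ell_+$ and $\ell_-$. Its second coordinate at time $t\le T$ is $\lambda^t/4+O(\varepsilon)$.*

*Proof.* Put $r_t=4\rho^t-2$. In case (i), take
$$s_k=\ell_0+\varepsilon(-a_k,c_k;0),\qquad a_k=2(r_T-r_k),\qquad c_k=r_T^2-r_k^2 .$$
In case (ii), choose $c$ greater than $r_{T_0}$ and different from every $r_t$, for all $\alpha\in\mathcal A$. Let $T(\alpha)$ be the first time at which $r_t>c$. With $1<\mu<1+\min\mathcal A$, take
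$$s=\ell_0+\varepsilon(-1,c;0),\qquad s'=\ell_0+\varepsilon^3(-\varepsilon,\mu/c;0).$$
In both cases choose $R$ greater than every $r_T$ that occurs.

Suppose the timetable has been followed before time $t\le T$. The offset of each station from $\ell_0$ has then been multiplied by $\lambda^t$, up to an error $O(\varepsilon^3)$ for $s$ in case (ii). The probe is at $\frac{\lambda^t}4(r_t,1;0)+O(\varepsilon)$. We compare the scores $\langle z,z'-\ell_0\rangle$ that a token $z$ gives to the tokens $z'$. The score of $\ell_0$ is always zero.

Each of $\ell_\pm$ gives itself the score $1+O(\varepsilon)$, and gives every other token at most $O(\varepsilon)$.

The stations and $\ell_0$ give the probe $-\lambda^t/2+O(\varepsilon)$ and give $\ell_\pm$ the score $\varepsilon^2(-1+O(\varepsilon))$. They give $s_k$ the score $\varepsilon\lambda^t(-a_k+O(\varepsilon))$, and likewise for $s$ with $1$ in place of $a_k$. All these scores are negative. In case (ii), $\ell_0$ and $s'$ give $s'$ the score $\varepsilon^4\lambda^t(-1+O(\varepsilon))$. Station $s$ gives it
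$$\varepsilon^4\lambda^t\left(\lambda^t\mu-1+O(\varepsilon)\right),$$
which is positive at $t=0$ and negative afterwards.

The probe gives itself $\frac{\lambda^{2t}}{16}(1-2r_t)+O(\varepsilon)<0$. It gives both $\ell_\pm$ the same positive score $\varepsilon^2\frac{\lambda^t}4(R-r_t)+O(\varepsilon^3)$.

In case (i), the probe gives $s_k$ the score
$$\varepsilon\tfrac{\lambda^{2t}}4\left((r_T-r_t)^2-(r_t-r_k)^2\right)+O(\varepsilon^2).$$
For $t<T$ the bracket has a unique, positive maximum at $k=t$. For $t=T$ it is negative for all $k$.

In case (ii), the probe gives $s$ the score $\varepsilon\frac{\lambda^{2t}}4(c-r_t)+O(\varepsilon^2)$ and gives $s'$ the score $O(\varepsilon^3)$. In both cases the timetable is followed at time $t$. ∎

Now replace the probe and each station by one or more tokens within distance $O(\delta)$ of it. A layer takes convex combinations. So these distances remain $O(\delta)$ as long as each token attends only to replacements of its prescribed target. The inequalities above are strict, so for small $\delta$ this continues until time $T$.

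At time $T$, a probe token with memory $y$ gives $\ell_+$ and $\ell_-$ scores that differ by exactly $2\langle y,e\rangle$. Suppose this number is nonzero and has the same sign $\sigma$ for all $n'$ probe tokens. By Lemma 2.1, these tokens converge to $\ell_\sigma$, the station tokens converge to $\ell_0$, and no further leader appears. With $w=(0,0;e)$ and $v=0$, we obtain
$$f_{K'}=\sigma\,\frac{n'}n\left(1-\lambda^{K'-T}\right)+O(\delta),\qquad\text{uniformly in }K'>T. \tag{4.1}$$

### 4.2. Separating keys from values

A *lookup* on $\mathbb R^m$ is a finite list of entries $(k_j,\beta_j,u_j)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$, indexed by consecutive integers. It sends $y$ to $y+u_j$, where $j$ maximizes $\langle y,k_j\rangle+\beta_j$. It is *symmetric* if $u_j=k_j$ for all $j$. A *program* is a sequence of lookups. It *runs* on $y$ if every maximizer encountered is unique.

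**Lemma 4.2.** *Suppose a program of $L$ lookups, each with at most $B$ entries, runs on a finite set $Y\subset\mathbb R^m$. Then some program of $2L$ symmetric lookups on $\mathbb R^{m+1}$, each with at most $B$ entries, runs on $Y\times\{0\}$ and gives the same output in the first $m$ coordinates.*

*Proof.* We replace the lookups in order. Suppose the states $(y,g)\in\mathbb R^m\times\mathbb R$ reached so far satisfy $|g|\le G$, where $G>0$. Let $j^*$ be the entry that the next original lookup chooses at $y$.

First use the symmetric lookup with keys $(Mk_j,4Gj)$ and biases $M\beta_j$. Its scores are
$$M(\langle y,k_j\rangle+\beta_j)+4Gjg .$$
There are finitely many states, so it chooses $j^*$ when $M$ is large. The new state is $(y+Mk_{j^*},g')$, with $|g'/(4G)-j^*|\le\frac14$.

Next use the keys $(u_j-Mk_j,M'j)$ and biases $-2GM'j^2$. Up to a term independent of $j$, the scores are
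$$-2GM'\left(j-\frac{g'}{4G}\right)^2+O(1)\qquad\text{as }M'\to\infty .$$
For large $M'$ this lookup also chooses $j^*$. The first $m$ coordinates become $y+u_{j^*}$. ∎

### 4.3. Proof of Theorem 1.2

Let $m=d-3$ and fix an address $\pi=(h,l,r)$. We define a program of $L$ lookups on $\Theta_m$. For $s\le l$, lookup $s$ has
$$k_j=je_h,\qquad\beta_j=-B^{-s}j(j+1)/2,\qquad0\le j<B .$$
The score of entry $j$ minus that of entry $j-1$ is $y_h-jB^{-s}$. For $s<l$ take $u_j=-jB^{-s}e_h$. By induction, lookup $s$ chooses the digit $j_{hs}$.

For $s=l$, take $u_j=\pm e_1$ according to the $r$th binary digit of $j$. Each later lookup has a single zero entry. The first coordinate of the output then has sign $\operatorname{bit}_\pi(\theta)$. Lemma 4.2 converts this program into $T=2L$ symmetric lookups on $\mathbb R^{d-2}$.

Use timetable (i), with $e$ the first memory coordinate vector. For each entry $(k,\beta,k)$ of the symmetric lookup scheduled at time $t$, introduce the token
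$$s_t+\alpha^{-1}(0,4\delta^2\beta;\ \delta k).$$
These tokens and $\ell_0,\ell_\pm$ form the list $\mathcal P_\pi$. Let $z(\theta)$ be the probe with memory $\delta(\theta,0)$.

Write the memory of the probe at time $t$ as $\delta\lambda^ty_t$, and take $\delta\le\varepsilon$. Up to a common term, its scores for the tokens replacing $s_t$ are
$$\alpha^{-1}\delta^2\lambda^{2t}\left(\langle y_t,k\rangle+\beta+O(\varepsilon)\right).$$
Attending to such a token gives $y_{t+1}=y_t+k$, because $\gamma=\alpha\lambda$. Choose first $\varepsilon$ and then $\delta$ small enough for all addresses and all $\theta$. The probe then executes the symmetric program exactly, and joins the leader indicated by $\operatorname{bit}_\pi(\theta)$.

The number of copies of $z(\theta)$ is $n'\ge n-2LB-3\ge n/3$. Since $K>T$, formula (4.1) gives the margin $\gamma/4$ for small $\delta$. All points have norm at most $2$. Lemma 2.4 with $m\ge d/4$ completes the proof, since $9/512>1/60$. ∎

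## 5. The role of the step size

We now prove Theorem 1.3. We first encode each labeling in a step size, and then build a review that decodes it.

### 5.1. One frequency for each review

Assign to each unreserved word the number
$$\theta_\omega=\zeta+\eta n^{-\omega},$$
where $\zeta$ is transcendental and $\eta>0$ is rational. After shrinking $J$, we can choose $\zeta$ and $\eta$ so that $\alpha^2\theta_\omega\in(\frac34,\frac32)$ for all $\alpha\in J$ and all $\omega$.

Let $\theta_X$ be the mean of $\theta_\omega$ over the $n-7$ unreserved words of $X\in\mathcal R$. By uniqueness of expansions in base $n$, the numbers $\theta_X-\zeta$ are distinct rationals. Consequently, the numbers $1/\theta_X$ are linearly independent over $\mathbb Q$. Indeed, a nontrivial relation would give a nonzero rational function over $\mathbb Q$ that vanishes at $\zeta$.

By Kronecker's theorem, every orbit of the linear flow on $(\mathbb R/\mathbb Z)^{\mathcal R}$ with frequencies $1/\theta_X$ is dense. By compactness, every sufficiently long orbit segment meets each member of a given finite family of nonempty open boxes.

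The interval $\{M/\alpha^2:\alpha\in J\}$ becomes arbitrarily long as $M$ grows. We can therefore fix $M>0$ such that, for every labeling $\sigma$, some $\alpha\in J$ satisfies
$$\frac M{\alpha^2\theta_X}\bmod1\ \in\ \begin{cases}(0.7,0.8)&\text{if }\sigma(X)=+1,\\(0.2,0.3)&\text{if }\sigma(X)=-1,\end{cases}\qquad X\in\mathcal R .$$
Choose one such $\alpha$ for each labeling, and let $\mathcal A$ be the resulting finite set.

For these step sizes, the progression
$$u_k=-M+k\alpha^2\theta_X,\qquad k=0,1,\dots, \tag{5.1}$$
never vanishes. Its first positive term is less than $0.3\cdot\frac32<\frac12$ if $\sigma(X)=+1$. It is greater than $0.7\cdot\frac34>\frac12$ if $\sigma(X)=-1$.

### 5.2. The overshoot chooses the leader

Use timetable (ii) with $d=4$, $e=(0,1)$ and $T_0>2M+3$. Let $V$ be large. The encoder is given by the following table, in which the last four rows and $\ell_0,\ell_\pm$ are the seven reserved words.

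| Word | Replaces | Initial memory divided by $\delta$ |
|---|---|---|
| unreserved $\omega$ | $s'$ | $(\theta_\omega,0)$ |
| first key | $s$ | $(0,0)$ |
| second key | $s$ | $V(1,1)$ |
| third key | $s$ | $V(2,-1)$ |
| probe | $p$ | $(-M-\frac16,\frac16)$ |

The first two coordinates are those of the point being replaced. Tokens replacing the same station keep equal first two coordinates, so the choice among them depends only on memories. We divide all memories at time $t$ by $\delta\lambda^t$. A layer then adds to each memory $\alpha$ times the mean of the attended memories.

At time $0$, the first key attends equally to all unreserved words, and its memory becomes $(\alpha\theta_X,0)$. The other keys become $V(1,1)+O(1)$ and $V(2,-1)+O(1)$ as $V\to\infty$. From then on the keys attend to $\ell_0$, and these three memories are constant.

At time $0$ the probe attends to the first key, so its memory does not change. As long as it keeps attending to that key, its memory at time $k+1$ is $(u_k-\frac16,\frac16)$. Its scores for the three keys are then proportional to
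$$O(1),\qquad Vu_k+O(1),\qquad V\left(2u_k-\tfrac12\right)+O(1).$$
Take $V$ large enough for all $X\in\mathcal R$ and $\alpha\in\mathcal A$. The probe then follows the first key while $u_k<0$. At the first positive term of (5.1), it switches to the second key if $\sigma(X)=+1$ and to the third key if $\sigma(X)=-1$. This happens before time $T_0$.

The choice persists until time $T(\alpha)$. After $k\ge1$ steps towards the second key, the memory is $\alpha k(V(1,1)+O(1))$, uniformly in $k$. The three inner products, divided by $\alpha kV^2$, tend to $0,2,1$ as $V\to\infty$. For the third key, the memory is $\alpha k(V(2,-1)+O(1))$ and the limits are $0,1,5$.

At time $T(\alpha)$, the second memory coordinate of the probe therefore has sign $\sigma(X)$. Choose $\delta$ small enough for all $X$ and all $\alpha\in\mathcal A$. By the discussion following Lemma 4.1, the labeling is displayed. By (4.1), it is predicted at every depth $K\ge K_0=1+\max_{\alpha\in\mathcal A}T(\alpha)$. The encoder and decoder do not depend on $\sigma$, which proves Theorem 1.3. ∎

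## 6. Conclusions and perspectives

Under (1.3) and for $K\le\sqrt n$, the structure that makes (1.1) cluster saves no more than a constant factor over the general counting bound. In dimension at least four, the same holds among classifiers whose predictions are displayed by three fixed leaders. A stronger guarantee must use further information, such as the data distribution, the training procedure or the numerical precision. We close with three questions.

**Depth beyond the review length.** The circuits of Section 3 use fresh tokens for each digit, so they give no further gain once $K$ is of order $n$. Theorem 1.3 shows that much greater depth can still add capacity. The growth rate in between is open.

**Limiting clusters in low dimension.** The planar construction concerns the output at finite depth. We do not know whether Theorem 1.2 holds for $d=2$ or $d=3$.

**Precision and temperature.** Our encoders use widely separated scales. Some growth in precision is unavoidable, since $P$ parameters of $q$ bits each cannot shatter more than $qP$ reviews. The lower bound of Theorem 1.1 extends by continuity to softmax attention at sufficiently small temperature, because it involves finitely many runs whose only ties are between identical tokens. It remains to determine the capacity for bounded embeddings at a fixed temperature, such as the one used for training in [1].

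## References

[1] A. Alcalde, G. Fantuzzi and E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. *SIAM J. Math. Data Sci.* 7 (2025), 1367–1393.

[2] A. Alcalde, G. Fantuzzi and E. Zuazua. Exact sequence interpolation with transformers. arXiv:2502.02270.

[3] A. Alcalde, B. Geshkovski and D. Ruiz-Balet. Attention's forward pass and Frank–Wolfe. *ICML*, 2026. arXiv:2508.09628.

[4] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20 (2019).

[5] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10 (1998).

[6] C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17 (1973).

[7] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.

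[8] B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.

[9] A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee and D. Papailiopoulos. Looped transformers as programmable computers. *ICML*, 2023.

[10] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18 (1995).

[11] P. Koiran and E. D. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.* 86 (1998).

[12] A. Petrov, P. H. S. Torr and A. Bibi. Prompting a pretrained transformer can be a universal approximator. *ICML*, 2024.

[13] V. N. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

[14] C. Yang, N. Srebro and Z. Li. Tight sample complexity of transformers. arXiv:2606.09731.
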